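# Localized Eigenvectors, Phase Synchronization and the Initial Guess in Ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchesini, Tu and Wu start the alternating projection (AP) algorithm for ptychography from the phase of a top eigenvector. We ask whether this phase can be right when the eigenvector is wrong, and show that it can. For an object with bright spots, the eigenvector of their truncated synchronization matrix can be exponentially localized and asymptotically orthogonal to the solution. Nevertheless, for a single Gaussian lens and an overlap polynomial in the number of windows across the image, both of their initial guesses recover the phase of any given object of bounded contrast. AP then reaches any fixed accuracy in a number of iterations independent of the field of view. The proof rests on a perturbation bound for the phase of a Perron vector that uses no spectral gap.

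*Keywords: ptychography, spectral initialization, phase synchronization, graph connection Laplacian, localization, alternating projection*

## 1. Introduction

A detector records the intensity of a diffracted wave and loses its phase. Ptychography compensates by scanning a small beam across the specimen, so that each pixel enters many diffraction patterns. The image can be much larger than the beam. If it is $L$ windows wide, the relative phase of distant regions has to be assembled through a chain of about $L$ overlaps.

The alternating projection (AP) algorithm does this slowly. Chen and Fannjiang [5] proved its local convergence for random masks, and showed for a half-overlap scheme that the convergence factor is at least $1-C/L^2$. To supply the long range information in advance, Marchesini, Tu and Wu [14] proposed two initial guesses, *truncation phase synchronization* (t-PS) and *graph connection Laplacian phase synchronization* (GCL-PS). Each computes a top eigenvector, keeps its entrywise phase and discards its modulus. The evidence in [14] is numerical. Valzania, Dong and Gigan [22] later confirmed the benefit of spectral starts on experimental data, while noting that the existing theory does not cover ptychography.

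That theory concerns independent measurement vectors or masks that see the whole object [2, 6, 13, 15, 16], and it shows that the eigenvector is correlated with the signal. For local measurements, guarantees are known for a different method, which inverts a lifted linear system and then synchronizes [11, 19]. Its eigenvector step is controlled by the spectral gap of a graph [1, 9, 11].

We show that neither a correlation nor a gap can explain t-PS. For an object with two bright spots, the eigenvector has correlation $O(1/L)$ with the solution, and the mean matrix has a gap of size at most $Ce^{-cL}$ (Proposition 6.1). So we ask: *is the phase of the eigenvector still correct where the eigenvector is exponentially small, and is the phase all that AP needs?* We give two main results.

The first is deterministic. Take a positive local kernel plus a potential, and add a banded Hermitian matrix of norm $\varepsilon$. Theorem 3.4 shows that the phase of the top eigenvector moves by $O(L^2\varepsilon)$ on every window, whatever the gap. The closest results we know are the entrywise perturbation theory of Markov chains [17] and the complex Perron–Frobenius theorems of Rugh [20] and Dubois [8]. For matrices, these impose conditions on the individual entries. Here the entries of the perturbation may have arbitrary phases and be far larger than those of the kernel.

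The second concerns the algorithms t-PS+AP and GCL-PS+AP of [14]. Scan an $n\times n$ object of bounded contrast with one $m\times m$ Gaussian lens on a perturbed raster. Suppose, for instance, that $L=n/m\le m^{1/9}$ and that each pixel is covered at least $L^4\log^C n$ times. Theorem 5.4 shows that the $k$-th iterate satisfies
$$\min_\theta\|\psi^{(k)}-e^{i\theta}\psi\|\le\big(Ce^{-ck}+o(1)\big)\|\psi\|,$$
with $C$ and $c$ independent of $L$. By contrast, AP needs $cL^2$ iterations to halve a small smooth phase error (Proposition 6.2). To our knowledge this is the first guarantee for either algorithm in a ptychographic model.

Section 2 fixes the setting and Section 3 proves the perturbation bound. Section 4 applies it to the two synchronization matrices, and Section 5 follows the AP iterates. Section 6 contains the two examples.

## 2. Background and notations

### 2.1. Notation

Let $m$ be a multiple of $4$, let $L\ge2$ be an integer, and put $n=Lm$. The image domain is $D=\mathbb Z_n^2$ with the sup-distance $|y-y'|$. A matrix on $\mathbb C^D$ is *banded* if its $(y,y')$ entry vanishes for $|y-y'|\ge m$.

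Cut $D$ into $16L^2$ square *cells* of side $m/4$. Two cells are *adjacent* if they coincide or touch, possibly at a corner. For a cell $A$, let $A^+$ and $A^{++}$ be the unions of the cells within four and eight steps of $A$. Pixels in adjacent cells are less than $m/2$ apart, and every pixel at distance less than $m$ from $A$ lies in $A^+$.

For $B\subset D$, write $[f]_B$ for the mean of $f$ on $B$, and put $\|f\|_B=[|f|^2]_B^{1/2}$. Unmarked norms are Euclidean or operator norms. Inner products are conjugate linear in the first argument. Functions of vectors act entrywise, and $\operatorname{sgn}z=z/|z|$ with $\operatorname{sgn}0=1$.

### 2.2. The experiment and the two initial guesses

Let $R=\{0,\dots,m-1\}^2$, and let $F_{qr}=m^{-1}e^{2\pi iq\cdot r/m}$ be the unitary DFT on $\mathbb C^R$. For $x\in D$, let $\iota_x:\mathbb C^R\to\mathbb C^D$ send $e_r$ to $e_{x+r}$. Given a lens $\omega\in\mathbb C^R$ and an object $\psi\in\mathbb C^D$, put
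$$S_x=F\operatorname{diag}(\omega)\iota_x^*,\qquad \psi_x=\iota_x^*\psi,\qquad \sigma_x=\|\psi_x\|/m .$$
The matrix $S$ stacks $S_{x_1},\dots,S_{x_K}$, and the data are $a=|S\psi|$.

**Assumption 2.1.**

1. The object is deterministic, and $\kappa\le|\psi|\le1$ for a fixed $\kappa>0$.
2. The entries of $\omega$ are independent standard complex Gaussians.
3. The domain is cut into squares of side $s$, where $s$ divides $m$. One raster point $x_j$ is drawn uniformly from each square, independently of everything else.
4. Put $\delta=(m/s)^2$, $\ell=\log n$ and $\varepsilon=(\delta^{-1/2}+m^{-1/4})\ell^{C_0}$, where $C_0$ is a sufficiently large absolute constant. We consider a sequence of experiments with $L^2\varepsilon\to0$.

Each pixel is thus covered about $\delta$ times. "With high probability" means with probability tending to one along the sequence.

The matrix $S^*S$ is diagonal. Put $S^\dagger=(S^*S)^{-1}S^*$, $P=SS^\dagger$, $P_a\zeta=a\operatorname{sgn}\zeta$ and $T_t=\operatorname{diag}(1_{a>t})$. The initial guess $v_0$ of [14] is a top eigenvector of
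$$T_tPT_t\quad\text{(t-PS)},\qquad\text{or of}\qquad \operatorname{diag}(|P|a)^{-1}P\operatorname{diag}(a)\quad\text{(GCL-PS)}.$$
Here $t>0$ is a fixed threshold and $|P|$ is the entrywise modulus. The second matrix is the degree normalization of $\operatorname{diag}(a)P\operatorname{diag}(a)$. In [14] it is also conjugated by a known diagonal phase factor, which we omit. The AP iterates are
$$\psi^{(k)}=S^\dagger(PP_a)^kv_0,\qquad k\ge1 .$$

Both eigenvalue problems can be moved to the image domain. Put $U=S(S^*S)^{-1/2}$, so that $P=UU^*$, and define the banded matrix
$$Y=U^*\operatorname{diag}(w)U,\qquad w=1_{a>t}\ \text{ (t-PS)},\qquad w=\frac{ma}{|P|a}\ \text{ (GCL-PS)}.$$
Let $v$ be a unit top eigenvector of $Y$, and put $\chi=(S^*S)^{-1/2}v$. Reversing a product of two matrices preserves its nonzero spectrum. Hence $v_0=T_tS\chi$ for t-PS and $v_0=S\chi/(|P|a)$ for GCL-PS. Almost surely $a>0$, so
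$$P_av_0=P_a(T_tS\chi),\qquad\text{with $t=0$ for GCL-PS}.\tag{2.1}$$
Unless stated otherwise, constants $c,C>0$ depend only on $\kappa$ and $t$.

## 3. The phase of a top eigenvector without a spectral gap

In this section $\varepsilon$ is any positive number, and constants depend only on the parameter $b$ below.

**Assumption 3.1.** Let $0<b<1$. The matrix $V$ is real diagonal, $W$ is real symmetric and banded, and $E$ is Hermitian and banded. Moreover:

1. $0\le W(y,y')\le b^{-1}m^{-2}$, and $W(y,y')\ge bm^{-2}$ when $|y-y'|\le m/2$.
2. $b\le\lambda_{\max}(V+W)-V(y)\le b^{-1}$ for all $y$.
3. $\|E\|\le\varepsilon\le b/2$.

Nothing is assumed about the second eigenvalue. For $\xi\in[0,1]$, let $v$ be a unit top eigenvector of $V+W+\xi E$, with eigenvalue $\lambda$. Then $b/2\le\lambda-V\le2/b$. Define the smoothed eigenvector
$$u=(\lambda-V)^{-1}Wv .$$
Call $(\xi,v)$ *$M$-regular* if $u$ has no zero, its values lie in an open sector of opening $\pi/3$, and $|u(y)|<M|u(y')|$ whenever $y,y'$ lie in adjacent cells.

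### 3.1. Two a priori estimates

**Lemma 3.2.** There is $M_0=M_0(b)$ such that, for $\varepsilon$ small in terms of $b$, every $2M_0$-regular pair satisfies
$$|u(y)|\le M_0|u(y')|\ \text{ for $y,y'$ in adjacent cells},\qquad \|v-u\|_A\le C\varepsilon\|u\|_A\ \text{ for all cells }A,\tag{3.1}$$
$$|(\lambda-V)u-Wu|\le C\varepsilon|u| .\tag{3.2}$$
The pair formed by $\xi=0$ and the Perron vector of $V+W$ is $2M_0$-regular.

*Proof.* Let the pair be $M$-regular, and put $\nu=\max_A\|v\|_A/\|u\|_A$. We have $v-u=\xi(\lambda-V)^{-1}Ev$. Since $E$ is banded,
$$\|v-u\|_A\le C\varepsilon\max_{B\subset A^+}\|v\|_B\le C_M\varepsilon\nu\|u\|_A ,$$
where $B$ runs over cells. So $\nu\le1+C_M\varepsilon\nu$, and $\nu\le2$ for small $\varepsilon$. This gives the second bound in (3.1), with a constant depending on $M$. It also gives (3.2), since $(\lambda-V)u-Wu=W(v-u)$.

Take $\varepsilon$ so small that the right side of (3.2) is at most $b|u|/4$. The sector condition gives $|Wu|\ge\frac12W|u|$. Therefore $cW|u|\le|u|\le CW|u|$, with constants independent of $M$. For $y\in A$ and $B$ adjacent to $A$, it follows that
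$$c\,[|u|]_B\le|u(y)|\le C\max_{B'\subset A^+}[|u|]_{B'} .$$
The first inequality makes the means on adjacent cells comparable. The two together then give the first bound in (3.1), with $M_0$ independent of $M$. Choose $M=2M_0$.

For the Perron vector, $u=v>0$ and the left side of (3.2) is zero, so the preceding paragraph applies directly. ∎

From now on *regular* means $2M_0$-regular. The next lemma uses the conservation of current across a level set of the phase. The current and its error are both supported near that level set, so the size of $u$ elsewhere plays no role.

**Lemma 3.3.** For small $\varepsilon$ and a regular pair, the values of $u$ lie in a sector of opening $CL^2\varepsilon$.

*Proof.* Write $u=|u|e^{i\theta}$, with $\theta$ in an interval of length less than $\pi/3$. Let $\eta=C_1\varepsilon$. No other constant below depends on $C_1$. Suppose that $\max\theta-\min\theta>64L^2\eta$.

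There are at most $32L^2$ numbers $\max_{A^+}\theta$ and $\min_{A^+}\theta$. So some level strictly between $\min\theta$ and $\max\theta$ is farther than $\eta$ from all of them. Rotate $v$ so that this level is $0$. Put
$$p=\operatorname{Re}u\ge|u|/2,\qquad h=\operatorname{Im}u,\qquad \Omega=\{h>0\}.$$
Call a cell $A$ *cut* if $A^+$ meets both $\Omega$ and $\Omega^c$. Cut cells exist, and each of them satisfies
$$\max_{A^+}\theta>\eta,\qquad \min_{A^+}\theta<-\eta .\tag{3.3}$$

Let $h_\pm$ be the positive and negative parts of $h$. Define $J=Wh_-$ on $\Omega$ and $J=Wh_+$ on $\Omega^c$. The eigenvalue equation and a direct expansion give, respectively,
$$\operatorname{Im}\langle1_\Omega v,(W+\xi E)1_{\Omega^c}v\rangle=0,\qquad \operatorname{Im}\langle1_\Omega u,W1_{\Omega^c}u\rangle=-\sum_D pJ .$$
Split the first argument of each inner product into cells. Only cut cells contribute. By (3.1), the two contributions of a cell $A$ differ by at most $C\varepsilon m^2\|u\|_A^2$. Hence
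$$\sum_DpJ\le C\varepsilon m^2\sum_{A\text{ cut}}\|u\|_A^2 .$$
Now $pJ\ge0$, and the sets $A^{++}$ have bounded overlap. So some cut cell $A$ satisfies $\sum_{A^{++}}pJ\le C\varepsilon m^2\|u\|_A^2$. Rescale so that $\|u\|_A=1$. Then $c\le|u|\le C$ on $A^{++}$, and $[J]_B\le C\varepsilon$ for every cell $B\subset A^{++}$.

Taking the imaginary part in (3.2), separately on $\Omega$ and $\Omega^c$, gives
$$(\lambda-V)h_\pm\ge Wh_\pm-J-C\varepsilon\quad\text{on }A^{++}.$$
Average this over a cell $B\subset A^{++}$. For every $B'$ adjacent to $B$ we obtain
$$[h_\pm]_{B'}\le C[h_\pm]_B+C\varepsilon .\tag{3.4}$$

On $A$ we have $J\ge\min(Wh_+,Wh_-)\ge c\min([h_+]_A,[h_-]_A)$. So $[h_\pm]_A\le C\varepsilon$ for one of the two signs, which we fix. Eight applications of (3.4) give $[h_\pm]_B\le C\varepsilon$ for all cells $B\subset A^{++}$. By (3.2),
$$\pm h\le C(Wh_\pm+\varepsilon)\le C\varepsilon\quad\text{on }A^+ .$$
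But (3.3) gives a pixel of $A^+$ where $\pm h\ge c\eta$. This is a contradiction for large $C_1$. ∎

### 3.2. The perturbation theorem

**Theorem 3.4.** There is $C=C(b)$ with the following property. Under Assumption 3.1, if $CL^2\varepsilon\le1$, then the top eigenvalue of $V+W+E$ is simple. For its eigenvector $v$, the function $u$ has no zero and satisfies (3.1). Moreover, there is one $\theta\in\mathbb R$ such that
$$\big\|v-e^{i\theta}|u|\big\|_A\le CL^2\varepsilon\min_A|u|\qquad\text{for every cell }A .$$

*Proof.* Let $\Sigma$ be the compact set of all pairs $(\xi,v)$. Its fibres over $[0,1]$ are unit spheres of complex subspaces, so they are connected. A partition of $\Sigma$ into two closed sets would therefore project to such a partition of $[0,1]$. Hence $\Sigma$ is connected.

The regular pairs form an open subset of $\Sigma$, which is nonempty by Lemma 3.2. Consider a limit of regular pairs. It satisfies (3.1). If its function $u$ had a zero, (3.1) would force $u=0$ and then $v=0$. By Lemma 3.3 its values lie in a closed sector of opening $\pi/6$, provided $L^2\varepsilon$ is small. So the limit is regular.

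Thus every pair is regular, and the two lemmas give the estimates. An eigenspace of dimension at least two would contain a unit vector whose $u$ vanishes at a prescribed pixel. Hence the eigenvalue is simple. ∎

*Remark.* A power of $L$ is necessary. Conjugating $W$ by $\exp(i\eta\cos(2\pi y_1/n))$ is a banded perturbation of norm $O(\eta/L)$, and it changes the phase of the eigenvector by order $\eta$.

## 4. The synchronization matrices of the ptychography problem

### 4.1. Concentration for a single lens

All frames share the same $\omega$, so they are not independent. Write $X\prec X_0$ if $\|X\|_{L^p}\le(Cp)^CX_0$ for all $p\ge\ell$, with $C$ absolute. This relation is preserved by products and by maxima over $n^{O(1)}$ variables. By Markov's inequality it implies $|X|\le C\ell^CX_0$ with probability $1-O(n^{-3})$. Let $\omega'$ be an independent copy of $\omega$. We use four standard facts.

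* **Maurey–Pisier inequality** [18]. For locally Lipschitz $G$ with values in a finite dimensional normed space, $\|G-\mathbb EG\|_{L^p}\le\frac\pi2\|\partial_{\omega'}G(\omega)\|_{L^p}$. For scalar $G$, it follows that $\|\nabla G\|\prec X_0$ implies $G-\mathbb EG\prec X_0$.
* **Gaussian matrix series** [21]. For fixed matrices $B_r$ on $\mathbb C^D$ and $p\ge\ell$, the $L^p$ norm of $\|\sum_r\omega'(r)B_r\|$ is at most $C\sqrt p\,\max(\|\sum B_rB_r^*\|,\|\sum B_r^*B_r\|)^{1/2}$.
* **Matrix Bernstein inequality** [21]. Let $X_j$ be independent centred Hermitian matrices on $\mathbb C^D$, with $\|X_j\|\le B$ and $\|\sum\mathbb EX_j^2\|\le\nu$. Then $\mathbb P(\|\sum X_j\|\ge u)\le2n^2\exp(-u^2/(2\nu+2Bu/3))$.
* **Hypercontractivity** [12]. A Gaussian polynomial $X$ of degree at most two satisfies $X\prec\|X\|_{L^2}$ and $\|X\|_{L^2}\le C\|X\|_{L^1}$.

For $d\in D$, put $\omega_d(r)=\omega(r)\overline{\omega(r+d)}$ if $r+d\in R$, and $\omega_d(r)=0$ otherwise. Let $\Pi_dh(r)=h(r+d\bmod m)$. Then
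$$S_xS_y^*=F\operatorname{diag}(\omega_d)\Pi_dF^*,\qquad d=x-y,\tag{4.1}$$
and this vanishes unless $|d|<m$. For $d\ne0$, the nonzero entries of $\omega_d$ are orthonormal in $L^2$. So for deterministic $h$ with $|h|\le1$,
$$\sum_rh(r)\omega_d(r)\prec m\qquad(d\neq0).\tag{4.2}$$

Given a second object $\phi$ and functions $f_x$ on $\mathbb C^2$, indexed by $x\in D$, define
$$Z_f=\delta^{-1}\sum_{j}S_{x_j}^*\operatorname{diag}\big(f_{x_j}(S_{x_j}\psi,S_{x_j}\phi)\big)S_{x_j}.$$

**Proposition 4.1.** Let $\phi$ be deterministic with $|\phi|\le1$. Let the functions $f_x:\mathbb C^2\to[0,1]$ be deterministic and $\Lambda$-Lipschitz, with $\Lambda\ge1$. With probability $1-O(n^{-3})$,
$$\|Z_f-\mathbb EZ_f\|\le C\ell^C\big(\delta^{-1/2}+\Lambda m^{-1/2}\big),$$
where $C$ is absolute.

*Proof.* Let $\mathbf S$ stack $S_x$ for all $x\in D$, so that $\mathbf S^*\mathbf S=\|\omega\|^2I$. Then
$$\tilde Z:=\mathbb E[Z_f\mid\omega]=m^{-2}\mathbf S^*\operatorname{diag}(f)\mathbf S .$$
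With probability $1-O(n^{-3})$ we have $\|\omega\|_\infty^2\le C\ell$ and $\|\omega\|^2\le2m^2$. Given such a lens, the summands of $Z_f$ are independent and positive semidefinite, of norm at most $C\ell/\delta$, and $\|\tilde Z\|\le2$. Bernstein's inequality gives $\|Z_f-\tilde Z\|\le C\ell\delta^{-1/2}$ with the required probability.

To treat $\tilde Z$, we may assume by mollification that $f$ is smooth. Let $\mathbf S'$ be built from $\omega'$. The derivative $m^2\partial_{\omega'}\tilde Z$ is the sum of
$$X_1=\mathbf S^*\operatorname{diag}(\partial_zf\cdot\mathbf S'\psi)\mathbf S,\qquad X_2=\mathbf S'^*\operatorname{diag}(f)\mathbf S,$$
the analogue of $X_1$ for $\phi$, and the adjoints of these three. By the Maurey–Pisier inequality it suffices to show $\|X_1\|,\|X_2\|\prec\Lambda m^{3/2}$.

*The term $X_1$.* Write $X_1=\sum_r\omega'(r)B_r$, where $B_r=\mathbf S^*\operatorname{diag}(\partial_zf\cdot\gamma_r)\mathbf S$ and $\gamma_r(x,q)=F_{qr}\psi_x(r)$. Then
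$$\Big\|\sum_rB_rB_r^*\Big\|\le\Lambda^2\|\omega\|^2\|N\|,\qquad N=\sum_r\operatorname{diag}(\gamma_r)\mathbf S\mathbf S^*\operatorname{diag}(\bar\gamma_r).$$
Use (4.1) and the identity $\operatorname{diag}(F_{\cdot r})F=m^{-1}F\Pi_{-r}$. The $(x,y)$ block of $N$ satisfies
$$F^*N_{xy}F=\operatorname{diag}\Big(m^{-2}\sum_r\psi_x(r)\overline{\psi_y(r)}\,\Pi_{-r}\omega_d\Big)\Pi_d .$$
Thus $\|N_{xx}\|\prec1$, and $\|N_{xy}\|\prec1/m$ for $x\ne y$ by (4.2). A block row has at most $4m^2$ nonzero blocks, so $\|N\|\prec m$. The sum $\sum B_r^*B_r$ is treated in the same way, with $\gamma_r$ conjugated and $\Pi_r$ in place of $\Pi_{-r}$. Hence $\|X_1\|\prec\Lambda m^{3/2}$.

*The term $X_2$.* The matrix $G_x=F^*\operatorname{diag}(f_x)F$ is circulant, say $G_x(r,r')=c_x(r-r')$, and $\|c_x\|\le\|G_x\|\le1$. The law of $(S_x\psi(q),S_x\phi(q))$ does not depend on $q$, so $\mathbb Ec_x(r)=0$ for $r\neq0$. Also $c_x(r)$ is a $C\Lambda/m$-Lipschitz function of $\omega$. Therefore
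$$c_x(r)\prec\Lambda/m\qquad(r\ne0).\tag{4.3}$$

Now write $X_2=\sum_r\overline{\omega'(r)}B_r$, with $B_r=\sum_xe_{x+r}e_r^*G_x\operatorname{diag}(\omega)\iota_x^*$. Then $\sum B_r^*B_r\preceq\|\omega\|^2I$. The $(y,y-d)$ entry of $\sum B_rB_r^*$ is $\sum_rh_{y-r,d}(r)$, where $h_{x,d}$ is the cyclic convolution of $\omega_d$ with $r\mapsto c_x(r)c_{x-d}(d-r)$. Since $|h_{x,0}|\le\|\omega\|_\infty^2$, the diagonal entries are $\prec m^2$.

Let $0<|d|<m$. Then $r$ and $d-r$ cannot both vanish modulo $m$. By (4.3), the function $c_x(r)c_{x-d}(d-r)$ has Euclidean norm $\prec\Lambda/m$. By (4.2), convolution with $\omega_d$ has operator norm $\prec m$. So $\|h_{x,d}\|\prec\Lambda$, and for each cell $A$,
$$\sum_{y\in A}\sum_{d\ne0}\Big|\sum_rh_{y-r,d}(r)\Big|^2\le m^2\sum_{d\neq0}\ \sum_{x\in A-R}\|h_{x,d}\|^2\prec\Lambda^2m^6 .$$
A banded matrix $B$ satisfies $\|B\|\le9\max_A\|1_AB\|$. Hence $\|\sum B_rB_r^*\|\prec\Lambda m^3$, and $\|X_2\|\prec\Lambda m^{3/2}$. ∎

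By linearity the proposition extends to bounded complex Lipschitz functions. Taking $f=1$ gives, with high probability,
$$\|\delta^{-1}S^*S-I\|\le C\varepsilon .\tag{4.4}$$

### 4.2. The degrees of the connection graph

A unit step of the window exchanges $m$ of its pixels. So $x\mapsto\sigma_x$ is $C/m$-Lipschitz, with values in $[\kappa,1]$.

**Lemma 4.2.** There is a deterministic $C/m$-Lipschitz function $g:D\to[c,C]$ such that, with high probability, $(|P|a)(j,q)=m\,(g_{x_j}+O(\varepsilon))$ for all $j$ and $q$.

*Proof.* Put
$$h(x,y,q)=m^{-2}\sum_{q'}|F\omega_{x-y}|(q-q')\,|S_y\psi|(q').$$
With high probability $\|\omega\|\le Cm$ and $\|\omega_d\|\le\|\omega\|_4^2\le Cm$, so $h\le C$. The $(j,j')$ block of $P$ is $S_{x_j}(S^*S)^{-1}S_{x_{j'}}^*$, and each frame meets $O(\delta)$ others. By (4.1), (4.4) and the Cauchy–Schwarz inequality,
$$m^{-1}(|P|a)(j,q)=\delta^{-1}\sum_{j'}h(x_j,x_{j'},q)+O(\varepsilon).$$
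Apply Hoeffding's inequality given $\omega$, for all $x$ and $q$ simultaneously. It shows that $\delta^{-1}\sum_{j'}h(x,x_{j'},q)=m^{-2}\sum_yh(x,y,q)+O(\varepsilon)$.

As functions of $\omega$, both $h$ and $N_d=m^{-2}\|F\omega_d\|_1$ have gradient $\prec1/m$. So they deviate from their means by $\prec1/m$. Modulating $\omega$ preserves its law, fixes $|F\omega_d|$ and shifts $S_y\psi$. Hence
$$\mathbb Eh(x,y,q)=\mathbb E\big[N_{x-y}|S_y\psi(0)|\big]=\tfrac{\sqrt\pi}2\sigma_y\,\mathbb EN_{x-y}+O(\varepsilon).$$
Take $g_x=\frac{\sqrt\pi}2m^{-2}\sum_{|d|<m}\sigma_{x-d}\,\mathbb EN_d$. We have $\mathbb EN_d\le C$, and hypercontractivity gives $\mathbb EN_d\ge c$ for $0<|d|\le m/2$. So $g$ has the stated properties. ∎

### 4.3. The mean matrix and the phase of the eigenvector

Define
$$\bar Y=m^{-2}\sum_{x\in D}\iota_x\Big(\tau_xI+\tau_x'\frac{\psi_x\psi_x^*}{\|\psi_x\|^2}\Big)\iota_x^* .\tag{4.5}$$
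For t-PS, take $\tau_x=e^{-t^2/\sigma_x^2}$ and $\tau'_x=t^2\tau_x/\sigma_x^2$. For GCL-PS, take $\tau_x=\sqrt\pi\sigma_x/(2g_x)$ and $\tau_x'=\tau_x/2$. In both cases $\tau,\tau'\in[c,C]$, and $\tau$ is $C/m$-Lipschitz.

**Lemma 4.3.** With high probability, $\|Y-\bar Y\|\le C\varepsilon$.

*Proof.* Suppose $f_x$ depends only on $|z|$, where $z=S_x\psi(q)$. Split $\omega$ into its component that determines $z$ and an independent remainder. This shows that $\mathbb EZ_f$ has the form (4.5), with
$$\tau_x=\mathbb Ef_x,\qquad \tau_x'=\mathbb E\big[f_x\,(|z|^2/\sigma_x^2-1)\big].$$
For $f_x=1_{|z|>t}$ and for $f_x=|z|/g_x$, these are the values given above.

For t-PS, bound the indicator below and above by $m^{1/4}$-Lipschitz functions $f_\mp$ that agree with it when $||z|-t|>m^{-1/4}$. Then $Z_{f_-}\preceq Z_f\preceq Z_{f_+}$ and $\|\mathbb EZ_{f_+-f_-}\|\le Cm^{-1/4}$. Apply Proposition 4.1 and (4.4).

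For GCL-PS, with high probability $a\le\ell$. By Lemma 4.2, the weights are then $(1+O(\varepsilon))f_x$ with $f_x=\min(|z|,\ell)/g_x$. The truncation changes the mean by $O(\varepsilon)$. Apply Proposition 4.1 to $f_x/(C\ell)$, and use (4.4). ∎

Conjugating $\bar Y$ by $\operatorname{diag}(\operatorname{sgn}\psi)$ removes the unknown phase and leaves $V+W$, where
$$V(y)=m^{-2}\sum_{x\in y-R}\tau_x,\qquad W(y,y')=\frac{|\psi(y)\psi(y')|}{m^4}\sum_{x:\ y,y'\in x+R}\frac{\tau_x'}{\sigma_x^2}.$$

**Lemma 4.4.** These $V$ and $W$ satisfy conditions 1 and 2 of Assumption 3.1, with $b=b(\kappa,t)$.

*Proof.* Two pixels at distance at most $m/2$ share at least $m^2/4$ windows. This gives condition 1. The upper bound in condition 2 is clear.

For the lower bound we follow the idea of Coville's criterion for nonlocal operators [7]. Let $\Delta_z$ be the difference operator with step $z$. Since $V=m^{-2}1_R*\tau$,
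$$|\Delta_z^2V|\le m^{-2}\|\Delta_z1_R\|_1\|\Delta_z\tau\|_\infty\le C_2|z|^2/m^2 .$$
At a maximum $y_0$ of $V$ this gives $V(y_0)-V(y_0+z)\le C_2|z|^2/m^2$. Put $h(y_0+z)=(b+C_2|z|^2/m^2)^{-1}$ for $|z|\le m/4$, and $h=0$ elsewhere. Then
$$\langle h,(V+W-V(y_0)-b)h\rangle\ge\Big(cm^{-2}\sum h-1\Big)\sum h ,$$
with $c$ independent of $b$. Moreover,
$$m^{-2}\sum h\ge\int_0^{1/4}\frac{r\,dr}{b+C_2r^2},$$
which tends to infinity as $b\to0$. So the quadratic form is nonnegative for small $b$. ∎

**Theorem 4.5.** For t-PS and for GCL-PS, the following holds with high probability. The top eigenvalue of $Y$ is simple. There are $\theta\in\mathbb R$ and a positive function $\rho$, whose logarithm is $C/m$-Lipschitz, such that for every cell $A$,
$$\|\chi-e^{i\theta}\rho\psi\|_A\le CL^2\varepsilon\|\rho\|_A,\qquad \|\operatorname{sgn}\chi-e^{i\theta}\operatorname{sgn}\psi\|_A\le CL^2\varepsilon .$$

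*Proof.* By Lemmas 4.3 and 4.4, Theorem 3.4 applies to $\tilde v=\overline{\operatorname{sgn}\psi}\,v$. Put $\rho=\delta^{-1/2}|u|/|\psi|$. The first estimate follows from that theorem and (4.4). The second follows from
$$|\operatorname{sgn}z-\operatorname{sgn}z'|\le2|z-z'|/|z'|.\tag{4.6}$$
It remains to check the Lipschitz bound. We have
$$\frac{u(y)}{|\psi(y)|}=\frac{m^{-2}}{\lambda-V(y)}\sum_{x\in y-R}\tau'_x\frac{\langle|\psi_x|,\iota_x^*\tilde v\rangle}{\|\psi_x\|^2}.$$
By (3.1), each summand is $O(|u(y)|)$. A unit step of $y$ changes $2m$ summands and changes $V$ by $O(1/m)$. Hence $\log\rho$ is $C/m$-Lipschitz. ∎

*Remark.* If $|\psi|$ is constant, the gap of $\bar Y$ has order $L^{-2}$. So $L^2\varepsilon\to0$ is the condition that the Davis–Kahan theorem would require for a homogeneous object, and Theorem 4.5 shows that it suffices for all objects in Assumption 2.1. Note also that the top eigenvalue of the GCL-PS matrix is $\lambda_{\max}(Y)/m=O(1/m)$, whereas a consistent connection would give $1$. GCL-PS therefore succeeds on a connection graph that is very far from consistent.

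## 5. The AP algorithm started from the synchronized phase

The eigenvector has the right phase and an uncontrolled amplitude. We now show that AP preserves the first and repairs the second.

We say that a random vector $\chi$ *has profile* $\rho$ if $\rho$ is a random positive function with two properties. For some constant $M$, the function $\log\rho$ is $M/m$-Lipschitz with high probability. For some random $\theta$,
$$\max_A\ \|\chi-e^{i\theta}\rho\psi\|_A/\|\rho\|_A\to0\quad\text{in probability}.$$
Following an iteration through a deterministic update is a familiar method for Gaussian measurements; see [3], which uses fresh samples at every step. Here the data are reused and the state is a function on $D$.

### 5.1. The mean of one step

Fix $t\ge0$. Put
$$\mathcal A(\phi)=\delta^{-1}S^*\big(1_{a>t}\,a\operatorname{sgn}S\phi\big),$$
and let $\bar{\mathcal A}$ be the deterministic map $\phi\mapsto\mathbb E\mathcal A(\phi)$. Write $\langle f\rangle_x$ for the mean of $f$ on $x+R$ with weights $|\psi|^2$.

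**Lemma 5.1.** For positive $\rho$ we have $\bar{\mathcal A}(\rho\psi)=\rho^+\psi$, where
$$\rho^+(y)=m^{-2}\sum_{x\in y-R}\big(\alpha_x+\beta_x\rho(y)\big),\qquad 0\le\alpha_x\le C,\qquad c\le\beta_x\langle\rho^2\rangle_x^{1/2}\le C.\tag{5.1}$$
Suppose $t=0$, and put $\gamma_x=\langle\rho\rangle_x/\langle\rho^2\rangle_x^{1/2}$ and $\mu_x=\alpha_x+\beta_x\langle\rho\rangle_x$. Then
$$\langle(\alpha_x+\beta_x\rho)^2\rangle_x\le1,\qquad \alpha_x\ge\frac\pi8\gamma_x\ge\frac{\mu_x}3,\qquad \mu_x\ge\gamma_x\Big(1+\frac{1-\gamma_x^2}7\Big).\tag{5.2}$$

*Proof.* Let $z=S_x\psi(q)$, $z'=S_x(\rho\psi)(q)$ and $\Phi=|z|1_{|z|>t}\operatorname{sgn}z'$. Then $z'$ is $\langle\rho\rangle_xz$ plus an independent circular Gaussian. So
$$e(r)=\mathbb E\big[\overline{\operatorname{sgn}z}\operatorname{sgn}z'\ \big|\ |z|=r\big]$$
is continuous for $r>0$ and takes values in $[0,1]$.

By Gaussian integration by parts, the orthogonal projection of $\Phi$ onto the complex span of the entries of $\omega$ is $\alpha_xz+\beta_xz'$. Here
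$$2\alpha_x=\mathbb E\big[1_{|z|>t}\,e(|z|)\big]+t\,p(t)e(t),\qquad 2\beta_x=\mathbb E\big[|z|1_{|z|>t}/|z'|\big],$$
where $p$ is the density of $|z|$ and the boundary term is absent for $t=0$. To justify the integration by parts, replace the indicator by a linear ramp and $\operatorname{sgn}z'$ by $z'/\max(|z'|,\eta)$, and pass to the limit.

It follows that
$$\mathbb E[\overline{\omega(r)}\Phi]=F_{qr}\psi_x(r)\big(\alpha_x+\beta_x\rho(x+r)\big).$$
Multiplying by $\overline{F_{qr}}$, summing over $q$ and averaging over the raster points gives the formula for $\rho^+$. The bounds on $\alpha_x$ are immediate. The upper bound on $\beta_x$ is Hölder's inequality with exponents $3$ and $3/2$. The lower bound follows from $(\mathbb E|z|^{1/2}1_{|z|>t})^2\le2\beta_x\mathbb E|z'|$.

Let $t=0$. The first inequality in (5.2) is $\mathbb E|\alpha_xz+\beta_xz'|^2\le\mathbb E|\Phi|^2$. For the others we use a classical identity. If $z,z'$ are standard complex Gaussians with correlation $\gamma\in[0,1]$, then
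$$\mathbb E\big[|z|^k\,\overline{\operatorname{sgn}z}\operatorname{sgn}z'\big]=\Gamma\big(\tfrac{k+3}2\big)\Gamma\big(\tfrac32\big)\,\gamma\ {}_2F_1\big(\tfrac{1-k}2,\tfrac12;2;\gamma^2\big).$$
The case $k=0$ is in [10]. In general, expand in the orthonormal Laguerre functions $zL_j^{(1)}(|z|^2)/\sqrt{j+1}$. Their correlations are $\gamma^{2j+1}$, and $|z|^k\operatorname{sgn}z$ has coefficients $\Gamma(\frac{k+3}2)(\frac{1-k}2)_j/(j!\sqrt{j+1})$.

Since $\mu_x=\mathbb E[\bar z\Phi]/\sigma_x^2$, the cases $k=0$ and $k=2$ give
$$\alpha_x=\tfrac\pi8\gamma_x\,{}_2F_1\big(\tfrac12,\tfrac12;2;\gamma_x^2\big),\qquad \mu_x=\tfrac{3\pi}8\gamma_x\,{}_2F_1\big(-\tfrac12,\tfrac12;2;\gamma_x^2\big).$$
The first series has positive coefficients. The second is $1-\gamma_x^2/8-\cdots$, with all further coefficients negative, and $\mu_x=1$ when $\gamma_x=1$. As $3\pi/64>1/7$, this proves (5.2). ∎

### 5.2. The iterates follow the mean

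**Lemma 5.2.** If $\chi$ has profile $\rho$, then $S^\dagger P_a(T_tS\chi)$ has profile $\rho^+$. With high probability $c\le\rho^+\le C$, where the constants may also depend on $M$.

*Proof.* Constants in this proof may depend on $M$. Since $\rho$ varies by a bounded factor on a window, each summand in (5.1) lies in $[c,C]$. A unit step of $y$ exchanges $2m$ summands and multiplies $\rho(y)$ by $1+O(1/m)$. So $c\le\rho^+\le C$, and $\log\rho^+$ is $C/m$-Lipschitz.

Fix a small $\eta>0$ and a cell $A$. On $A$, the maps $\mathcal A$ and $\bar{\mathcal A}$ depend only on the restriction of their argument to $A^+$, and they ignore positive scalar factors. So rescale $\chi$ and $\rho$ to have $\max_{A^+}\rho=1$. The possible restrictions of $\rho$ to $A^+$ have a deterministic $\eta^3$-net in the sup norm, of size bounded in terms of $\eta$ and $M$. Extend each element of the net by $1$ outside $A^+$, and multiply it by $\psi$. With high probability, for every $A$ one of the resulting objects $\phi$ satisfies
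$$\|\chi-e^{i\theta}\phi\|_{A^+}\le2\eta^3,\qquad\|\rho\psi-\phi\|_{A^+}\le\eta^3 .\tag{5.3}$$

Let $\mathcal B_\eta$ be the set of $(z,z')$ for which one of $|z|$, $|z'|$, $1/|z|$ and $||z|-t|$ is at most $\eta$. Choose a Lipschitz function $f_0$ with $1_{\mathcal B_\eta}\le f_0\le1_{\mathcal B_{2\eta}}$, and put
$$f_1=1_{|z|>t}\,\overline{\operatorname{sgn}z}\operatorname{sgn}z',\qquad f_2=1_{|z|\le t}\,\overline{\operatorname{sgn}z}.$$
Then
$$\mathcal A(\phi)=Z_{f_1}\psi,\qquad \delta^{-1}S^*P_a(T_tS\chi)=\mathcal A(\chi)+Z_{f_2}\psi .$$
The symmetry $\omega\mapsto-\omega$ gives $\mathbb EZ_{f_2}=0$.

Each pair $(S_x\psi(q),S_x\phi(q))$ lies in $\mathcal B_{2\eta}$ with probability $O(\eta)$. So $\|\mathbb EZ_{f_0}\|\le C\sqrt\eta$ by the Cauchy–Schwarz inequality. For $j=1,2$ the function $(1-f_0)f_j$ is Lipschitz, while $\|Z_{f_0f_j}\|\le\|Z_{f_0}\|$ and $\|\mathbb EZ_{f_0f_j}\|\le\|\mathbb EZ_{f_0}\|$. Apply Proposition 4.1, with a union bound over the $O(L^2)$ objects $\phi$. With high probability, all of them satisfy
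$$\|Z_{f_0}\|+\|Z_{f_1}-\mathbb EZ_{f_1}\|+\|Z_{f_2}\|\le C\sqrt\eta .\tag{5.4}$$

By (4.6), we have entrywise
$$a\,|\operatorname{sgn}S\chi-e^{i\theta}\operatorname{sgn}S\phi|\le2f_0\,|S\psi|+2\eta^{-2}|S(\chi-e^{i\theta}\phi)| .$$
The frames that meet $A$ lie in $A^+$. So (4.4), (5.3) and (5.4) give
$$\|\mathcal A(\chi)-e^{i\theta}\mathcal A(\phi)\|_A\le C\|Z_{f_0}\|^{1/2}+C\eta\le C\eta^{1/4}.$$
The same estimate in expectation, with $\rho$ held fixed, gives $\|\bar{\mathcal A}(\rho\psi)-\bar{\mathcal A}(\phi)\|_A\le C\eta^{1/4}$. Combining these bounds with (5.4) and (4.4), we find that with high probability
$$\max_A\|S^\dagger P_a(T_tS\chi)-e^{i\theta}\rho^+\psi\|_A\le C\eta^{1/4}.$$
Since $\eta$ was arbitrary, the lemma follows. ∎

### 5.3. Convergence of the amplitude

**Lemma 5.3.** Let $c_0\le\rho_1\le1/c_0$, and let $\rho_{k+1}=\rho_k^+$ with $t=0$. Then $\max_A\|\rho_k-1\|_A\le Ce^{-ck}$, with constants depending only on $\kappa$ and $c_0$.

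*Proof.* We use the convex function $H(\rho)=\rho^2-1-2\log\rho\ge(\rho-1)^2$.

*One window.* Drop the index $x$, and put $\mathcal H=\langle H(\rho)\rangle$. Since $\langle\rho^2\rangle-1\ge\log\langle\rho^2\rangle$, we have $\mathcal H\ge\mathcal H_0+\mathcal H_1$, where
$$\mathcal H_0=-2\log\gamma\ge0,\qquad\mathcal H_1=-2\big\langle\log(\rho/\langle\rho\rangle)\big\rangle\ge0 .$$
By (5.2), $\alpha+\beta\rho=\mu(1-\nu+\nu\rho/\langle\rho\rangle)$ with $0\le\nu\le2/3$. The concavity of the logarithm and (5.2) give
$$\langle H(\alpha+\beta\rho)\rangle\le-2\log\mu+\tfrac23\mathcal H_1\le\mathcal H_0-\tfrac14(1-\gamma^2)+\tfrac23\mathcal H_1 .$$
Also $1-\gamma^2=1-e^{-\mathcal H_0}\ge\mathcal H_0/(1+\mathcal H)$. Therefore
$$\langle H(\alpha+\beta\rho)\rangle\le\Big(1-\frac1{4(1+\mathcal H)}\Big)\mathcal H .\tag{5.5}$$

*Two bounds valid for all $k$.* Jensen's inequality in (5.1) and the first bound in (5.2) give $\langle\rho_k^2\rangle_x\le C$. Hence $\alpha_x\ge c\langle\rho_k\rangle_x$. So there is $c_1<1/e$ such that
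$$\rho_{k+1}(y)\ge c_1[\rho_k]_B\quad\text{for every cell $B$ adjacent to the cell of }y.\tag{5.6}$$

*A uniform lower bound.* We claim that $\rho_k\ge e^{-M}$ for all $k$, if $M$ is a large constant. Let $j=\lfloor M/(2\log(1/c_1))\rfloor$, so that $c_1^j\ge e^{-M/2}$. For $k\le j+1$ the claim follows from (5.6).

Let $k>j+1$, and assume the claim for smaller indices. For those indices $1+\mathcal H\le3M$ on every window. Fix $y_0$, and let $\mathcal E_l$ be the mean of $H(\rho_l)$ on $D$ with weights
$$|\psi(y)|^2\exp\big(-|y-y_0|/(24Mm)\big).$$
The exponential varies by a factor at most $e^{1/(24M)}$ on a window. Jensen's inequality in (5.1), followed by (5.5), gives
$$\mathcal E_{l+1}\le e^{1/(24M)}\Big(1-\frac1{12M}\Big)\mathcal E_l\le e^{-1/(24M)}\mathcal E_l\qquad(l<k).\tag{5.7}$$
In particular $\mathcal E_{k-j}\le\max H(\rho_1)$.

Since $j$ is comparable to $M$, the cells within $j$ steps of $y_0$ carry a fraction of the total weight that is bounded below independently of $M$. So one of them satisfies $[H(\rho_{k-j})]_B\le C$. By convexity $[\rho_{k-j}]_B\ge c_2$, with $c_2$ independent of $M$. Applying (5.6) $j$ times gives $\rho_k(y_0)\ge c_2e^{-M/2}\ge e^{-M}$ for large $M$. This proves the claim.

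Now (5.7) holds for all $l$. Taking $y_0\in A$ gives $\|\rho_k-1\|_A^2\le CM^2\mathcal E_k\le Ce^{-ck}$. ∎

**Theorem 5.4.** Under Assumption 2.1, let $\psi^{(k)}$ be the AP iterates started from t-PS or from GCL-PS. There are $c,C>0$, depending only on $\kappa$ and $t$, such that for every fixed $k\ge1$,
$$\min_\theta\max_A\|\psi^{(k)}-e^{i\theta}\psi\|_A\le Ce^{-ck}+o(1),\qquad \min_\theta\max_A\|\operatorname{sgn}\psi^{(k)}-e^{i\theta}\operatorname{sgn}\psi\|_A=o(1).$$
Here $o(1)$ denotes a quantity that tends to zero in probability.

*Proof.* By Theorem 4.5, $\chi$ has a profile whose constant $M$ depends only on $\kappa$ and $t$. By (2.1) and Lemma 5.2, $\psi^{(1)}$ has a profile $\rho_1$ with $c\le\rho_1\le C$. The later iterates satisfy $\psi^{(k+1)}=S^\dagger P_aS\psi^{(k)}$. Applying Lemma 5.2 with $t=0$, we find by induction that $\psi^{(k)}$ has the profile $\rho_k$ of Lemma 5.3. For fixed $k$ this profile is bounded above and below. The first estimate now follows from Lemma 5.3, and the second from (4.6). ∎

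## 6. Two examples

The first example shows that Theorem 5.4 covers cases in which the eigenvector is of no use as a vector.

**Proposition 6.1.** Let $\kappa<1$. There is $N_0=N_0(\kappa,t)$ with the following property. Let $|\psi|=1$ on a square of side $N_0m$ and on its translate by $(n/2,0)$, and let $|\psi|=\kappa$ elsewhere. The phase of $\psi$ is arbitrary. Suppose that Assumption 2.1 holds and that $L\to\infty$.

Then, for t-PS, the two largest eigenvalues of $\bar Y$ differ by at most $Ce^{-cL}$. With high probability, the part of $v$ at distance more than $jm$ from the squares has norm at most $Ce^{-cj}$, and
$$\frac{|\langle v_0,S\psi\rangle|}{\|v_0\|\,\|S\psi\|}\le\frac CL .$$

*Proof.* We have $\tau_x+\tau_x'=\Theta(\sigma_x)$, where $\Theta(\sigma)=(1+t^2/\sigma^2)e^{-t^2/\sigma^2}$ is strictly increasing. Test (4.5) on the restriction of $\psi$ to one square. For large $N_0$ this gives
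$$\lambda_{\max}(\bar Y)\ge(1-1/N_0)^2\Theta(1)\ge\Theta(\kappa)+c .$$

Let $Q_j$ be the restriction to the pixels at distance more than $jm$ from the squares. For $j\ge1$, (4.5) gives $\|Q_j\bar YQ_j\|\le\Theta(\kappa)$. Since $Y$ is banded, $\lambda Q_{j+1}v=Q_{j+1}YQ_jv$. By Lemma 4.3, $\|Q_{j+1}v\|\le(1-c)\|Q_jv\|$. This proves the decay, and it gives $\|v\|_1\le Cm$.

Take $v_0=T_tUv$. Then $\|v_0\|=\sqrt\lambda$ and $\|S\psi\|\ge c\sqrt\delta\,n$, while
$$|\langle v_0,S\psi\rangle|=\lambda\,|\langle v,(S^*S)^{1/2}\psi\rangle|\le C\sqrt\delta\,m .$$
This bounds the correlation.

The Perron vector of $V+W$ has the same decay, and it is invariant under translation by $(n/2,0)$. Cut the torus into two congruent strips centred on the squares, and reverse the sign of the vector on one of them. The new vector is orthogonal to the old one. Only pairs of pixels near the cuts alter the Rayleigh quotient, so it drops by at most $Ce^{-cL}$. ∎

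The second example shows that a guess close to $\psi$ in norm does not give the rate of Theorem 5.4. It is a finite-step counterpart of the linearized bound in [5].

**Proposition 6.2.** Let $0<\eta\le1$ and $\vartheta(y)=\eta\cos(2\pi y_1/n)$. Start AP from $\zeta^{(0)}=S(e^{i\vartheta}\psi)$. On the event (4.4), the distance from $\zeta^{(0)}$ to the solution circle $\{e^{i\theta}S\psi\}$ is comparable to $\eta\|a\|$, and at least $cL^2$ iterations are needed to halve it.

*Proof.* The first claim follows from (4.4) and $\kappa\le|\psi|\le1$. Put $d_k=\||\zeta^{(k)}|-a\|$. On each window $\vartheta$ varies by at most $2\pi\eta/L$, so $d_0\le2\pi\eta\|a\|/L$. As in [14], the Pythagorean theorem gives
$$d_k^2=\|\zeta^{(k+1)}-\zeta^{(k)}\|^2+\|P_a\zeta^{(k)}-\zeta^{(k+1)}\|^2\ge\|\zeta^{(k+1)}-\zeta^{(k)}\|^2+d_{k+1}^2 .$$
Summing and using the Cauchy–Schwarz inequality, we obtain $\|\zeta^{(k)}-\zeta^{(0)}\|\le2\pi\eta\sqrt k\,\|a\|/L$. ∎

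## 7. Conclusions

After the phase of the object is removed, the two synchronization matrices of [14] are close to a positive local kernel plus a potential. The potential can localize the top eigenvector, but its phase remains correct. The remaining error is one of amplitude, which AP reduces at a rate independent of the field of view. Discarding the modulus of the eigenvector is therefore an essential part of the method.

Several questions remain. First, Theorem 5.4 concerns a fixed number of iterations in a growing experiment. We have not shown that the iterates enter the basin of exact local convergence studied in [4, 5]. Second, we assumed an exact eigenvector and did not count the cost of computing its exponentially small entries. Third, the best power of $L$ in Theorem 3.4 lies between one and two, and we do not know whether the overlap has to grow with $L$ at all. Last, band-limited lenses, opaque pixels and noisy data are outside our model.
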